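# Calibrated Degrees of Freedom for Nonconvex Penalties With Correlated Predictors

Claude

*Autonomous unpublished manuscript*

SparseNet tunes the MC+ penalty so that its univariate threshold operator has the same null degrees of freedom $d$ at every concavity $\gamma$. We ask whether this also equalizes the degrees of freedom of the full fit with $p$ correlated predictors. In the sparse limit $d\to0$ it does, for every deterministic design that meets a weak incoherence condition. The common value solves an explicit fixed-point equation and can be a small fraction of the nominal value $pd$. No convexity or eigenvalue condition is needed. The equality holds for every $\gamma>1$ and fails at best-subset selection. For arbitrary designs, any fit whose criterion value is no worse than that of the zero vector has at most $(e+o(1))pd$ degrees of freedom, and the constant $e$ is sharp.

KEY WORDS: Calibration; Degrees of freedom; Incoherence; LASSO; MC+ penalty; Wills functional.

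## 1. INTRODUCTION

Take the linear model $y=X\beta+\epsilon$, where the $n\times p$ matrix $X$ is nonrandom with unit-norm columns $x_1,\dots,x_p$, and $\epsilon\sim N(0,I_n)$. The MC+ criterion of Zhang (2010) is

$$Q(\beta)=\frac12\|y-X\beta\|^2+\sum_{j=1}^pP(\beta_j),\qquad P(t)=\lambda\int_0^{|t|}\Big(1-\frac{x}{\gamma\lambda}\Big)_+dx. \tag{1}$$

It runs from the LASSO at $\gamma=\infty$ to best-subset selection at $\gamma=1$.

Mazumder, Friedman, and Hastie (2011) move along this family in their SparseNet algorithm. As $\gamma$ falls they raise $\lambda$, so that a regression on *one* predictor keeps the same degrees of freedom (*df*) under the null model $\beta=0$. Call that value $d$. We work under the same null model, where

$$df(\hat\beta)=\sum_i\mathrm{Cov}\{(X\hat\beta)_i,y_i\}=E\langle y,X\hat\beta\rangle,\qquad y\sim N(0,I_n).$$

With orthogonal predictors the calibrated fit has $df=pd$ for every $\gamma$. With correlated predictors it is unclear whether anything of this survives. The LASSO need no longer have $df$ near $pd$. For finite $\gamma$ and $p>n$ the criterion is nonconvex, its minimizer can jump as $y$ varies, and the jumps contribute to *df*.

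Does a calibration carried out on one coordinate calibrate the whole regression? We answer this in the sparse limit $d\to0$.

1. For incoherent designs we compute the *df* of the global minimizer of (1). It depends on the design, but not on $\gamma\in(1,\infty]$.
2. For arbitrary designs we show that the calibration caps *df* at $(e+o(1))pd$ among fits with $Q(\hat\beta)\le Q(0)$. We also bound the *df* of the local solutions that SparseNet returns.
3. We show that at $\gamma=1$ the calibration can be wrong by any constant factor, even for incoherent designs.

These statements are asymptotic, and like the calibration itself they concern the null model.

Section 2 introduces the fixed-point equation and Section 3 states the results. Section 4 reduces them to two bounds on the optimal value of (1). Section 5 discusses earlier work. The longer proofs are in the Appendix.

## 2. CALIBRATED THRESHOLDS AND A FIXED-POINT EQUATION

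Write $\phi$ for the standard normal density and $\bar\Phi$ for its upper tail. Put $a=\gamma/(\gamma-1)$, with $a=1$ for the LASSO. The univariate null *df* is (Mazumder et al. 2011, theorem 1 and corollary 1)

$$d(\lambda,\gamma)=2a\bar\Phi(\lambda)-2(a-1)\bar\Phi(\gamma\lambda),\qquad d(\lambda,1)=2\lambda\phi(\lambda)+2\bar\Phi(\lambda).$$

Given $d$ and $\gamma$, the *calibrated* threshold is the solution $\lambda$ of $d(\lambda,\gamma)=d$. Let $L=\log(1/d)$. For fixed $\gamma>1$, as $d\to0$,

$$d\sim 2a\bar\Phi(\lambda)\sim 2a\phi(\lambda)/\lambda,\qquad \lambda^2\sim2L. \tag{2}$$

For weights $\delta\in[0,\infty)^p$ define

$$M=\sum_j\delta_jx_jx_j^T,\qquad R=(I+M)^{-1}.$$

The *df* of the full fit will be governed by the system

$$\delta_j=d^{\,2-\|Rx_j\|^2},\qquad j=1,\dots,p. \tag{3}$$

Equivalently, $\delta_j=de^{-\theta_j}$ with $\theta_j=L(1-\|Rx_j\|^2)\ge0$.

**Lemma 1.** System (3) has exactly one solution. It maximizes

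$$J(\delta)=\sum_j\delta_j\{1+\log(d/\delta_j)\}-L\,\mathrm{tr}\{M^2(I+M)^{-1}\}.$$

With $D=\sum_j\delta_j$ at this solution, the maximum is

$$J^*=D+L\|I-R\|_F^2\le pd. \tag{4}$$

*Proof.* The trace equals $\mathrm{tr}(M-I+R)$, which is convex in $\delta$. So $J$ is strictly concave, and it tends to $-\infty$ at infinity. Its partial derivatives are $\log(d/\delta_j)-L(1-\|Rx_j\|^2)$, which tend to $+\infty$ as $\delta_j\downarrow0$. The maximizer is therefore interior and is characterized by (3).

At the maximizer, $\sum_j\delta_j\theta_j=L\,\mathrm{tr}\{M(I-R^2)\}$. Diagonalizing $M$ gives the equality in (4). The inequality follows from $\delta\{1+\log(d/\delta)\}\le d$. ∎

From here on $\delta,\theta,M,R$ refer to this solution. Note that $D$ depends only on $X$ and $d$.

## 3. DEGREES OF FREEDOM OF THE FULL FIT

Limits are taken as $d\to0$. The quantities $n$, $p$, and $X$ may vary with $d$.

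### 3.1 Incoherent Designs

**Condition I.** There are a constant $\rho_0<1$ and numbers $\mu=o(1/L)$ such that $|\langle x_j,x_l\rangle|\le\rho_0$ for all $j\ne l$, and $|\langle x_j,x_l\rangle|\le\mu$ for all but at most $p\,d^{-o(1)}$ pairs.

This resembles the coherence condition of Candès and Plan (2009), but it allows each predictor some strongly correlated neighbors. It holds for autoregressive Gram matrices with a fixed parameter. It also holds with high probability for normalized Gaussian designs with $n\gg L^2\log p$.

**Theorem 1.** Fix $\gamma\in(1,\infty]$ and assume Condition I. Let $\hat\beta$ be a global minimizer of (1) at the calibrated threshold. Then

$$df(\hat\beta)=D+o(pd).$$

The same holds for any estimator with $E\{Q(\hat\beta)-\min Q\}=o(pd/L)$.

Thus every calibrated MC+ fit has the *df* of the LASSO, up to $o(pd)$. Since $1-\|Rx_j\|^2\le2\|M\|\le2d\|X\|^2$, we have

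$$pd\,\exp(-2dL\|X\|^2)\le D\le pd.$$

So whenever $dL\|X\|^2$ is bounded, the ratio of the two *df* tends to one.

*Example.* Let $XX^T=(p/n)I$, as for a union of mutually unbiased bases. The $\delta_j$ are then equal, and (3) becomes

$$D=pd\,\exp[-L\{1-(1+D/n)^{-2}\}].$$

Suppose $2pdL/n\to\kappa$. This is the usual scaling $n\asymp k\log(p/k)$, with $k=pd$. Then $D/(pd)$ tends to the root of $x=e^{-\kappa x}$. At $\kappa=1$, under Condition I, the LASSO and every calibrated MC+ fit use about 57% of their nominal *df*.

### 3.2 Arbitrary Designs

Without Condition I, formula (3) can fail: repeating each column of an orthogonal design halves $df/(pd)$. An upper bound remains, and it does not require global minimization.

**Theorem 2.** The following bounds hold uniformly over $n$, $p$, and $X$, at the calibrated thresholds.

(a) Fix $\gamma\in(1,\infty]$. If $Q(\hat\beta)\le Q(0)$ almost surely, then
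$$df(\hat\beta)\le(e+o(1))\,pd.$$
For this class of estimators, $e$ cannot be replaced by a smaller constant.

(b) Fix $\infty=\gamma_0>\gamma_1>\dots>\gamma_K>1$, with criteria $Q_0,\dots,Q_K$. Let $\hat\beta_0$ be a LASSO solution, and suppose $Q_k(\hat\beta_k)\le Q_k(\hat\beta_{k-1})$ for $k\ge1$. Then
$$df(\hat\beta_k)\le\Big(\frac{e\,\gamma_k}{\gamma_k-1}+o(1)\Big)pd.$$

Part (b) covers warm-started coordinate descent, whichever local solution it reaches and whenever it is stopped.

### 3.3 The Best-Subset End Point

**Theorem 3.** For every $\theta>0$ there are designs satisfying Condition I whose calibrated global minimizers have

$$\frac{df}{pd}\to e^{-\theta}\quad\text{for every }\gamma\in(1,\infty],\qquad\qquad \frac{df}{pd}\to1\quad\text{for }\gamma=1.$$

Informally, the calibration gives all the threshold operators the same linear component, with slope $d$. What remains has variance of order $d/L$ when $\gamma>1$, too little to affect the other coordinates. For hard thresholding it has variance of order $d$.

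## 4. ANALYSIS OF THE OPTIMAL VALUE

We avoid the jumps of $\hat\beta$ by working with

$$V_y(\beta)=Q(0)-Q(\beta)=\langle y,X\beta\rangle-\tfrac12\|X\beta\|^2-\sum_jP(\beta_j),\qquad F(y)=\max_\beta V_y(\beta).$$

For any estimator and any real $\eta$,

$$\eta\,df(\hat\beta)+EV_y(\hat\beta)=EV_{(1+\eta)y}(\hat\beta)\le EF((1+\eta)y). \tag{5}$$

It is therefore enough to estimate $EF$ sharply.

**Theorem 4.** Fix $\gamma\in(1,\infty]$, let $\lambda\to\infty$, and put $d=d(\lambda,\gamma)$. Uniformly over all designs and all symmetric matrices $0\preceq B\preceq I$,

$$EF(y)\le\frac12\|I-B\|_F^2+\frac d{\lambda^2}\sum_j\exp\Big\{-\frac{\lambda^2}2\big(1-\|Bx_j\|^2\big)\Big\}+o\Big(\frac{pd}{\lambda^2}\Big).$$

**Theorem 5.** Fix $\gamma\in(1,\infty]$. Under Condition I, $2L\,EF(y)\ge J^*-o(pd)$.

*Proof of Theorem 1.* Fix $\xi\in\mathbb R$ and let $\eta=\xi/(2L)$. By homogeneity, $F((1+\eta)y)$ is $(1+\eta)^2$ times the value of $F(y)$ at threshold $\lambda'=\lambda/(1+\eta)$. By (2), $\lambda'^2=\lambda^2-2\xi+o(1)$ and $d(\lambda',\gamma)\sim e^\xi d$.

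Apply Theorem 4 at $\lambda'$ with $B=R$. Use (4), and the fact that $e^{-(1+o(1))x}=e^{-x}+o(1)$ uniformly in $x\ge0$. Then (5) gives, for every design,

$$\xi\,df(\hat\beta)+2L\,EV_y(\hat\beta)\le J^*+(e^\xi-1)D+o(pd). \tag{6}$$

Under the hypotheses of Theorem 1, Theorem 5 gives $2L\,EV_y(\hat\beta)\ge J^*-o(pd)$. Hence $\xi\,df(\hat\beta)\le(e^\xi-1)D+o(pd)$ for each fixed $\xi$. Since $D\le pd$, letting $\xi$ tend to zero from both sides proves the claim. ∎

## 5. OTHER APPROACHES TO DEGREES OF FREEDOM

For the LASSO, Stein's identity expresses *df* as an expected model dimension (Zou, Hastie, and Tibshirani 2007; Tibshirani and Taylor 2012). Zhang (2010) gives an analogue for MC+ when the criterion is convex. Tibshirani (2015) and Mikkelsen and Hansen (2018) add the terms due to jumps. These identities do not evaluate *df* for a correlated design, and so do not compare it across $\gamma$.

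Exact asymptotics are available for the LASSO with Gaussian designs (Bayati and Montanari 2012; Celentano, Montanari, and Wei 2023). Dudeja, Sen, and Lu (2024) treat convex penalties with nearly deterministic designs, under spectral and delocalization assumptions. Sakata (2016) computes *df* for nonconvex penalties with Gaussian designs by the replica method. System (3) is similar in form to the adaptive mean-field equations of Opper and Winther (2001). To our knowledge, Theorem 1 is the first rigorous evaluation for the global minimizer of nonconvex MC+ over a general class of deterministic correlated designs. Unlike those works, it requires the sparse limit.

For arbitrary designs, Zhang and Zhang (2012) show that concave-penalized fits vanish under the null once $\lambda$ exceeds a multiple of $\sqrt{2\log p}$. Union bounds over subsets (Birgé and Massart 2001) apply at smaller thresholds, but here they lose powers of $L$. That is too coarse for a calibration that moves $\lambda$ by only $O(1/\lambda)$. Breheny (2019) observes that false-selection counts computed as if the predictors were independent become conservative under correlation. The inequality $D\le pd$ is a counterpart of this for *df*.

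We leave two questions open. One is whether the *df* of the calibrated fits agree up to $o(pd)$ without Condition I. The other is whether $e$ in Theorem 2(a) can be replaced by $1$ for global minimizers.

## APPENDIX A

### A.1 Two Gaussian Inequalities

The first lemma is a weighted form of the submultiplicativity of the Wills functional under Minkowski sums (Mourtada 2023, theorem 5.2). We include a proof because the weights are needed.

**Lemma A.1.** Let $X$ have columns of norm at most one, and let $Z\sim N(0,I_n)$. Let each $\beta_j$ range over a compact interval on which $\psi_j$ is continuous. Then

$$E\exp\max_\beta\Big\{\langle Z,X\beta\rangle-\tfrac12\|X\beta\|^2-\sum_j\psi_j(\beta_j)\Big\}\le\prod_jE\exp\max_b\{Z_1b-\tfrac12b^2-\psi_j(b)\}.$$

*Proof.* By monotone convergence we may restrict $\beta$ to a finite product grid. Put $G=X^TX$ and $G_u=(1-u)I+uG$, and take $z\sim N(0,G_u)$. For $k\ge1$ define

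$$Y_\beta=\langle z,\beta\rangle-\tfrac12\beta^TG_u\beta-\sum_j\psi_j(\beta_j),\qquad W_k=\Big(\sum_\beta e^{kY_\beta}\Big)^{1/k},\qquad q_\beta=e^{kY_\beta}/W_k^k.$$

With $\Delta=\beta-\beta'$, Gaussian integration by parts gives

$$\frac d{du}EW_k=\frac{k-1}4\,E\Big[W_k\sum_{\beta,\beta'}q_\beta q_{\beta'}\,\Delta^T(G-I)\Delta\Big].$$

We have $\Delta^T(G-I)\Delta\le\sum_jA_j$, where $A_j=\Delta_j\sum_{l\ne j}G_{jl}\Delta_l$.

Exchange the $j$th coordinates of $\beta$ and $\beta'$. This involution changes the sign of $A_j$ and adds $uA_j$ to $Y_\beta+Y_{\beta'}$. A pair and its image therefore contribute $q_\beta q_{\beta'}A_j(1-e^{kuA_j})\le0$.

So $EW_k$ is nonincreasing in $u$. Compare $u=1$ with $u=0$ and let $k\to\infty$. ∎

Next let $\Omega:\mathbb R^n\to[0,\infty)$ be even and convex. For a subspace $U$ put

$$N_U(g)=\max_{r\perp U}\{\langle g,r\rangle-\tfrac12\|r\|^2-\Omega(r)\},\qquad N=N_{\{0\}},$$

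$$H(g)=\tfrac12\|g\|^2-N(g)=\min_r\{\tfrac12\|g-r\|^2+\Omega(r)\}. \tag{A.1}$$

All these functions are even and convex.

**Lemma A.2.** Let $g\sim N(0,I_n)$, $v\in\mathbb R^n$, and $0<t<1$. Then

$$E\exp\big[t\{N(g)-N_U(g-v)\}\big]\le\exp\Big\{\frac{t\dim U}{2(1-t)}\Big\}.$$

*Proof.* The left side is finite, since $N\le\|g\|^2/2$ and $N_U\ge-\Omega(0)$. As a function of $v$, it is proportional to the convolution of the even log-concave functions $e^{-H-(1-t)N}$ and $e^{-tN_U}$. By Prékopa (1973) it is even and log-concave, so it is largest at $v=0$.

Let $r_U(g)=\nabla N_U(g)$ be the maximizer defining $N_U$. It is odd and continuous. For $U'\subset U''$ put $\Gamma=N_{U'}-N_{U''}$. Strong concavity of the maximand gives

$$\Gamma\ge\tfrac12\|r_{U'}-r_{U''}\|^2=\tfrac12\|\nabla\Gamma\|^2. \tag{A.2}$$

Hence $\sqrt{2\Gamma}$ is 1-Lipschitz.

Suppose $U''$ is spanned by $U'$ and one further vector $x$. Then $\Gamma$ vanishes wherever $\langle x,r_{U'}\rangle$ does. So $\mathrm{sgn}\langle x,r_{U'}\rangle\sqrt{2\Gamma}$ is odd and 1-Lipschitz, and the Gaussian Poincaré inequality gives $E\Gamma\le1/2$. Adding one dimension at a time yields $E(N-N_U)\le(\dim U)/2$.

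We finish with Herbst's argument (see Boucheron, Lugosi, and Massart 2013). Take $\Gamma=N-N_U$ and $\Lambda(t)=\log Ee^{t\Gamma}$. The Gaussian logarithmic Sobolev inequality and (A.2) give $t\Lambda'-\Lambda\le t^2\Lambda'$. Thus $(1-t)\Lambda(t)/t$ is nonincreasing, and its limit at zero is $E\Gamma$. ∎

### A.2 Proof of Theorem 4

We first show that, after averaging over a small part of the noise, the contribution of the small coefficients has a convex majorant of the form (A.1). Lemma A.2 then shows that large coefficients add almost nothing.

Fix $\tau\in(0,1/2)$ and put $c=\sqrt{1-\tau}$ and $b_0=\tau\lambda/2$. Write $y=cg+\sqrt\tau Z$, with $g$ and $Z$ independent standard normal vectors. Define

$$f(z)=\max_{|b|\le b_0}\{zb-\tfrac12b^2-P(b)\},\qquad \omega(u)=\tau\log E\,e^{f(u+\sqrt\tau Z_1)/\tau},\qquad \Omega(r)=\sum_j\omega(c\langle x_j,r\rangle).$$

Each is even, convex, and nonnegative. We use this $\Omega$ in (A.1).

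*Step 1: small coefficients.* For a subspace $U$ and a vector $v$ let

$$F_{U,v}(y)=\max\Big\{\langle y,m\rangle-\tfrac12\|m\|^2-\sum_jP(\beta_j):\ \|\beta\|_\infty\le b_0,\ m\in v+X\beta+U\Big\}.$$

We claim that

$$E\big[e^{F_{U,v}(y)}\mid g\big]\le c^{-\dim U}\exp\{\tfrac12\|g\|^2-N_U(g-cv)\}. \tag{A.3}$$

Condition on $g$ and let $\Pi$ project onto $U^\perp$. Choose $r\perp U$, and put $w=c(\Pi g-r)$ and $m_\beta=\Pi(v+X\beta)-w$. Completing the square gives

$$F_{U,v}(y)=\tfrac12\|(I-\Pi)y\|^2+c\langle r,v\rangle+\tfrac12\|w\|^2+\sqrt\tau\langle Z,w\rangle+\Psi,$$

where

$$\Psi=\max_{\|\beta\|_\infty\le b_0}\Big[\sqrt\tau\langle Z,m_\beta\rangle-\tfrac12\|m_\beta\|^2-\sum_j\{P(\beta_j)-c\langle x_j,r\rangle\beta_j\}\Big].$$

Written as a Lebesgue integral over $z$, the expectation $Ee^{\Psi/\tau}$ involves $m_\beta$ only through $\|z-m_\beta/\sqrt\tau\|$. A translation of $z$ therefore replaces $m_\beta$ by $\Pi X\beta$. Lemma A.1, with columns $\Pi x_j$ and variables $\beta/\sqrt\tau$, now gives $Ee^{\Psi/\tau}\le e^{\Omega(r)/\tau}$.

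By Hölder's inequality with exponents $1/(1-\tau)$ and $1/\tau$,

$$E\exp\{\tfrac12\|w\|^2+\sqrt\tau\langle Z,w\rangle+\Psi\}\le\exp\{\|w\|^2/(2c^2)+\Omega(r)\}.$$

These terms depend on $Z$ only through $\Pi Z$. The remaining random term is independent of them, and

$$E\exp\{\tfrac12\|(I-\Pi)y\|^2\}=c^{-\dim U}\exp\{\tfrac12\|(I-\Pi)g\|^2\}.$$

The exponents add up to $\frac12\|g-r\|^2+c\langle r,v\rangle+\Omega(r)$. Minimizing over $r\perp U$ proves (A.3).

*Step 2: rounding the other coefficients.* We use Maurey's randomized rounding together with the Gibbs variational inequality, two devices familiar from exponential weighting (Rigollet and Tsybakov 2011).

Put $c_0=\tau/(2a)$ and $\kappa=\exp\{-(1+c_0)\lambda^2/2\}$. Define weights on a grid by

$$\pi(0)=1,\qquad \pi(\pm(\lambda+k))=\kappa e^{-k},\quad k=0,1,\dots.$$

For $b_0<|b|<\gamma\lambda$, let $\nu_b$ be the law with mean $b$ supported on the two grid points that bracket $b$. For large $\lambda$,

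$$\tfrac12\mathrm{Var}(\nu_b)+\sum\nu_b\log(\nu_b/\pi)\le P(b). \tag{A.4}$$

To check this, first let $|b|=x\lambda$ with $\tau/2<x\le1$. The left side is at most $\lambda^2(x-x^2/2+c_0x/2)$, and $P(b)=\lambda^2\{x-x^2/(2\gamma)\}$. The inequality follows from $c_0\le x/a$.

If instead $|b|>\lambda$, the left side is at most $1/8+(1+c_0)\lambda^2/2+|b|$. Here $|b|\le2P(b)/\lambda$ and $P(b)\ge(1+1/a)\lambda^2/2$. Since $c_0<1/a$, (A.4) holds once $\lambda$ is large.

Given $\beta$, let $A=\{j:|\beta_j|\ge\gamma\lambda\}$, and let $U_A$ be the span of these columns. Each of these coordinates pays the penalty $\gamma\lambda^2/2\ge\log(1/\kappa)$. For the LASSO, $A$ is empty.

Draw $\tilde b_j\sim\nu_{\beta_j}$ independently when $b_0<|\beta_j|<\gamma\lambda$, and put $\tilde b_j=0$ otherwise. Let $\nu$ be the law of $\tilde b$, and extend $\pi$ to vectors as a product. Rounding leaves the mean of the fitted vector unchanged, and raises its expected squared norm by the sum of the variances. So (A.4) gives

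$$V_y(\beta)\le E_\nu F_{U_A,X\tilde b}(y)-\sum\nu\log(\nu/\pi)+|A|\log\kappa.$$

By Jensen's inequality,

$$e^{F(y)}\le\sum_A\sum_b\kappa^{|A|}\pi(b)\,e^{F_{U_A,Xb}(y)}, \tag{A.5}$$

where $b$ runs over grid vectors.

*Step 3: summation.* Let $t=1-1/\lambda$. Conditional Jensen, (A.3), and Lemma A.2 give

$$E\exp[t\{F_{U,v}(y)-H(g)\}]\le(\sqrt2\,e^{\lambda/2})^{\dim U}.$$

Raise (A.5) to the power $t$ and use the subadditivity of $x^t$. This gives

$$Ee^{t\{F(y)-H(g)\}}\le\big(1+\sqrt2\,e^{\lambda/2}\kappa^t\big)^p\Big(1+\frac{2\kappa^t}{1-e^{-t}}\Big)^p.$$

By (2), $e^{\lambda/2}\kappa^t=o(d/\lambda^2)$. Jensen's inequality yields $EF\le EH+o(pd/\lambda^2)$. Taking $r=Bg$ in (A.1), we obtain

$$EF\le\tfrac12\|I-B\|_F^2+\sum_jE\,\omega(c\langle Bx_j,g\rangle)+o(pd/\lambda^2). \tag{A.6}$$

*Step 4: the univariate terms.* Put $\sigma^2=1-(1-\tau)(1-\|Bx_j\|^2)$ and let $Y\sim N(0,\sigma^2)$. Since $\log x\le x-1$ and $e^x-1\le xe^x$, the $j$th term of the sum in (A.6) is at most $E\{f(Y)e^{f(Y)/\tau}\}$.

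The function $f$ vanishes on $[-\lambda,\lambda]$. For $h\ge0$ it satisfies $f(\lambda+h)\le\min(ah^2/2,\ \tau\lambda h/2)$. Using $\sigma^{-1}\le e^{(\sigma^{-2}-1)/2}$, the density of $|Y|$ at $\lambda+h$ is at most

$$2\phi(\lambda)e^{-\lambda h}\exp\{-(\lambda^2-1)(1-\sigma^2)/2\}.$$

Dominated convergence in the variable $\lambda h$ gives

$$\int_0^\infty\tfrac12ah^2\,e^{f(\lambda+h)/\tau-\lambda h}\,dh\sim a/\lambda^3.$$

So by (2) the $j$th term is at most

$$(1+o(1))\frac d{\lambda^2}\exp\Big\{-\frac{(1-\tau)(\lambda^2-1)}2\big(1-\|Bx_j\|^2\big)\Big\}.$$

This exponential differs from the one in Theorem 4 by $O(\tau)+o(1)$, uniformly in $\|Bx_j\|$. Since $\tau$ is arbitrary, the proof is complete. ∎

### A.3 Proof of Theorem 5

We construct an estimator that attains the bound.

*A univariate calculation.* Let $\zeta\sim N(0,1)$, $\sigma=1-O(1/L)$, and $\ell=\lambda+O(1/\lambda)$. Put $b=a\sigma\,\mathrm{sgn}(\zeta)(|\zeta|-\ell)_+$ and $\delta=2a\bar\Phi(\ell)$. Then

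$$\sigma\zeta b-\tfrac12b^2-P(b)=\frac{b^2}{2a}+(\sigma\ell-\lambda)|b|-\frac{(|b|-\gamma\lambda)_+^2}{2\gamma}, \tag{A.7}$$

where the last term is absent for the LASSO.

Stein's identity gives $E\zeta b=\sigma\delta$. Normal tail estimates give $E|b|\sim\delta/\lambda$ and $Eb^2\sim2a\delta/\lambda^2$, and show that the last term of (A.7) has mean $o(\delta/L)$. Hence

$$E\{\sigma\zeta b-\tfrac12b^2-P(b)\}=\frac\delta{2L}\{1+\lambda(\sigma\ell-\lambda)+o(1)\}. \tag{A.8}$$

*The estimator.* Fix $T\ge1$. Implied constants below may depend on $T$, $\gamma$, and $\rho_0$. Put $\delta'_j=\delta_j1\{\theta_j\le T\}$, with corresponding matrices $M'$ and $R'$. Then $M'\preceq M$ and $R'\succeq R$, so

$$J(\delta')\ge J^*-pd(1+T)e^{-T},\qquad \|I-R'\|_F^2\le\|I-R\|_F^2\le pd/L. \tag{A.9}$$

Set $\beta_j=0$ when $\theta_j>T$. All sums below run over the remaining indices. For these, put $\sigma_j=\|R'x_j\|$. Since

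$$0\preceq I-R'^2\preceq2(I-R')\preceq2(I-R)\preceq2(I-R^2),$$

we have

$$1-\sigma_j^2\le2T/L,\qquad |x_j^T(I-R'^2)x_l|\le2T/L. \tag{A.10}$$

Define $\ell_j$ by $2a\bar\Phi(\ell_j)=\delta_j$, and let

$$\zeta_j=\langle R'x_j,y\rangle/\sigma_j,\qquad \beta_j=a\sigma_j\,\mathrm{sgn}(\zeta_j)(|\zeta_j|-\ell_j)_+.$$

By (2), $\lambda(\ell_j-\lambda)=\theta_j+o(1)$. Therefore, uniformly in $j$,

$$\lambda(\sigma_j\ell_j-\lambda)=\theta_j-L(1-\sigma_j^2)+o(1).$$

Write $\beta_j=\delta_j\sigma_j\zeta_j+\varepsilon_j$. The remainder $\varepsilon_j$ is uncorrelated with $y$, and $E\varepsilon_j^2\le E\beta_j^2$. Because $M'R'=I-R'$,

$$X\beta=(I-R')y+X\varepsilon.$$

Let $C=\sum_{j\ne l}\langle x_j,x_l\rangle E\varepsilon_j\varepsilon_l$. By (A.8),

$$EV_y(\beta)\ge\mathrm{tr}(I-R')-\tfrac12\|I-R'\|_F^2-\tfrac12\sum_j\delta_j(1+\sigma_j^2)+\frac1{2L}\sum_j\delta_j(1+\theta_j)-\frac C2-o\Big(\frac{pd}L\Big).$$

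Here $\sum_j\delta_j(1+\sigma_j^2)=\mathrm{tr}\{M'(I+R'^2)\}$. On diagonalizing $M'$, the first three terms add up to $-\frac12\mathrm{tr}(M'^2R')$. Thus

$$2L\,EF\ge J(\delta')-LC-o(pd). \tag{A.11}$$

*The cross terms.* Fix $j\ne l$. Let $K(\rho)$ be the value of $E\beta_j\beta_l/(\sigma_j\sigma_l)$ when $\zeta_j$ and $\zeta_l$ have correlation $\rho$. Gaussian integration by parts gives

$$K'(\rho)=a^2\Pr(|\zeta_j|>\ell_j,\ |\zeta_l|>\ell_l).$$

So $K(0)=0$ and $K'(0)=\delta_j\delta_l$. Differentiating again,

$$K''(\rho)=\frac{2a^2}{\pi\sqrt{1-\rho^2}}\exp\Big\{-\frac{\ell_j^2+\ell_l^2}{2(1-\rho^2)}\Big\}\sinh\frac{\rho\,\ell_j\ell_l}{1-\rho^2}.$$

At the actual correlation $\rho_{jl}$ we have

$$|E\varepsilon_j\varepsilon_l|\le|K(\rho_{jl})-\rho_{jl}K'(0)|.$$

By (A.10), $|\rho_{jl}|\le|\langle x_j,x_l\rangle|+O(1/L)$.

Consider first the pairs with $|\langle x_j,x_l\rangle|\le\mu$. For $\rho=O(1/L)$ we have $K''(\rho)=O(L\delta_j\delta_l)$, so $E\varepsilon_j\varepsilon_l=O(L\delta_j\delta_l\rho_{jl}^2)$. By (A.9),

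$$\sum_{j,l}\delta_j\delta_l\sigma_j^2\sigma_l^2\rho_{jl}^2=\|R'M'R'\|_F^2\le\|I-R'\|_F^2\le pd/L.$$

These pairs contribute $O(\mu pd)=o(pd/L)$ to $C$.

For the other pairs, eventually $|\rho_{jl}|\le\rho_1=(1+\rho_0)/2$. On that range

$$K''=O\Big(\exp\Big\{-\frac{\ell_j^2+\ell_l^2}{2(1+\rho_1)}\Big\}\Big)=O\big(d^{\,2/(1+\rho_1)+o(1)}\big).$$

There are at most $p\,d^{-o(1)}$ such pairs, and $2/(1+\rho_1)>1$. So they also contribute $o(pd/L)$.

Hence $LC=o(pd)$. Combine (A.9) with (A.11) and let $T\to\infty$. ∎

### A.4 Proof of Theorem 2

(a) Take $\xi=1$ in (6). Since $D\le J^*\le pd$,

$$df(\hat\beta)+2L\,EV_y(\hat\beta)\le(e+o(1))pd. \tag{A.12}$$

The bound follows because $V_y(\hat\beta)\ge0$.

For sharpness, take $X=I$ with $pd\to\infty$, and fix $0<\xi<1$. Let

$$\beta_j=a\,\mathrm{sgn}(y_j)(|y_j|-\lambda+\xi/\lambda)_+.$$

Then $E\langle y,\beta\rangle\sim e^\xi pd$ and $E\langle y,\beta\rangle^2=O((pd)^2)$. By (A.7) and (A.8), $V_y(\beta)$ has mean asymptotic to $(1-\xi)e^\xi pd/(2L)$ and variance $O(pd/L^2)$. Hence $\Pr\{V_y(\beta)<0\}\to0$.

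Replace $\beta$ by zero on that event. The resulting estimator satisfies $Q\le Q(0)$, and by Cauchy–Schwarz its *df* is $(e^\xi+o(1))pd$. Finally let $\xi\uparrow1$.

(b) Index the quantities belonging to $\gamma_k$ by $k$, and write $\lambda_{k+1}/\lambda_k=1+\eta_k$. By (2), $2L\eta_k\to\log(a_{k+1}/a_k)>0$. For small $d$ we have $\gamma_{k+1}\lambda_{k+1}\le\gamma_k\lambda_k$, so (1) gives $P_{k+1}\le(1+\eta_k)P_k$.

The total penalty of any $\beta$ at stage $k$ is at most $\langle y,X\beta\rangle-V_k(\beta)$. Therefore

$$V_{k+1}(\hat\beta_{k+1})\ge V_{k+1}(\hat\beta_k)\ge(1+\eta_k)V_k(\hat\beta_k)-\eta_k\langle y,X\hat\beta_k\rangle.$$

Let $s_k=\limsup\{e-2L\,EV_k(\hat\beta_k)/(pd)\}$, so that $s_0\le e$. By (A.12), $\limsup df(\hat\beta_k)/(pd)\le s_k$. The last display then gives

$$s_{k+1}\le s_k\{1+\log(a_{k+1}/a_k)\}.$$

Since $1+\log x\le x$, induction yields $s_k\le ea_k$. ∎

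### A.5 Proof of Theorem 3

Put $\rho=\theta/L$, $n=p$, and $m=\lceil\sqrt p\rceil$. Let $v_1,\dots,v_p$ be the standard basis. Take

$$x_j=v_j\quad(j\le m),\qquad x_j=\sqrt\rho\,u_j+\sqrt{1-\rho}\,v_j\quad(j>m),$$

where the $u_j$ are unit vectors in the span of $v_1,\dots,v_m$. Choose them so that their coordinates and mutual inner products are at most $p^{-1/8}$ in absolute value. For large $p$, independent uniform unit vectors have this property with high probability. Condition I then holds if $p$ grows fast enough as $d\to0$.

For finite $\gamma\ge1$ let

$$f_0(z)=\max_b\{\sqrt{1-\rho}\,zb-\tfrac12(1-\rho)b^2-P(b)\}.$$

Whatever the other coefficients are, the first $m$ coefficients can fit $y_1,\dots,y_m$ exactly at a total penalty of at most $m\gamma\lambda^2/2$. Hence, for every $y$,

$$0\le\frac12\sum_{j\le m}y_j^2+\sum_{j>m}f_0(y_j)-F(y)\le\frac{m\gamma\lambda^2}2.$$

Hold $d$ fixed and let $p\to\infty$. Then $p^{-1}EF((1+\eta)y)\to Ef_0((1+\eta)Z_1)$. Applying (5) with both signs of $\eta$ gives $df/p\to E\{Z_1f_0'(Z_1)\}$.

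When $\gamma=1$, the maximand defining $f_0$ is convex on $[0,\lambda]$ and on $[-\lambda,0]$. Its maximum is therefore attained at $b=0$ or where $P(b)=\lambda^2/2$. It follows that $f_0(z)=\frac12(z^2-\lambda^2)_+$, and the limit of $df/p$ is $d(\lambda,1)=d$.

When $\gamma=2$, rescaling $b$ identifies the limit as

$$d\big(\lambda/\sqrt{1-\rho},\ 2(1-\rho)\big).$$

As $d\to0$ this is $(e^{-\theta}+o(1))d$, because $\rho\lambda^2/2\to\theta$.

Let $p$ grow fast enough that both limits are attained to within $o(d)$. Theorem 1 at $\gamma=2$ shows that $D/(pd)\to e^{-\theta}$. Applying it again gives the claim for every $\gamma\in(1,\infty]$. ∎
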